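\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}

\title{Sparsest Homomorphism Autoencoders ---\\ When a Block Penalty Recovers the Factors of a Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can an agent separate the factors of its environment when each of its actions changes all of them at once? The Homomorphism Autoencoder (HAE) attempts this with a penalty that favors block-diagonal action matrices. Yet entangled representations can be block-diagonal too. We ask which perfectly predictive models minimize this penalty. For abelian groups, we reduce the question exactly to finding a cheapest generating set of the character group. On a torus with uniform actions, the minimizers are disentangled when actions stay below a quarter turn, and this threshold is sharp. For all groups $SO(3)^p\times SO(2)^q$ with small isotropic Gaussian actions, we classify the minimizers among orthogonal representations. They are exactly block-diagonal and disentangled, with two $3\times3$ blocks for each $SO(3)$ and one $2\times2$ block for each $SO(2)$. The penalty thus identifies the number of factors, their types and their latent coordinates, without ever seeing an action confined to one factor.
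\end{abstract}

\section{Introduction}

An agent that moves an object typically changes several of its properties together. A useful internal model should nevertheless keep these properties apart. \citet{Higgins2018} formalized this requirement: the transformations of the world form a product of groups, and each factor should act on its own latent subspace.

The Homomorphism Autoencoder of \citet{Keurti2023} pursues this goal with little prior knowledge. It learns one matrix per action, and its prediction and reconstruction losses force these matrices to form a group representation. Disentanglement is entrusted to a third term, a sparsity loss on off-diagonal blocks. The evidence that this term works is experimental.

There is reason to wonder why it should. On a torus with angles $(\theta_1,\theta_2)$, let $R(\theta)$ denote a planar rotation, and consider
\[
R(\theta_1)\oplus R(\theta_2)\qquad\text{and}\qquad R(\theta_1)\oplus R(\theta_1+\theta_2).
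\]
Both representations allow perfect prediction, and they have the same pattern of zeros. Only the first is disentangled. Any preference between them must come from the sizes of the entries, and hence from the way the agent explores. We therefore ask: \emph{among all HAEs that predict perfectly, which have the smallest sparsity loss?} This is a non-convex problem over both the isomorphism class of the representation and its basis.

We obtain the following answers.
\begin{itemize}
\itemsep0em
\item For abelian groups and any action distribution, a sharp matrix inequality reduces the problem to choosing a generating set of characters of least total cost (Proposition~\ref{prop:abelian}).
\item On tori, the minimizers are disentangled for a broad class of action distributions. We find sharp thresholds in the range of uniform actions and in the correlation of two Gaussian actions (Proposition~\ref{prop:torus}).
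\item Our main result classifies the orthogonal minimizers for $SO(3)^p\times SO(2)^q$ under small Gaussian actions and their scale mixtures (Proposition~\ref{prop:main}). Up to discretization, this family contains every group in the experiments of \citet{Keurti2023}.
\item The blocks of sizes $3$ and $5$ that they observed for $SO(3)$ are not optimal, in any basis, for any distribution of rotations by at most $45^\circ$ (Proposition~\ref{prop:five}).
\end{itemize}

\paragraph{Related Work.}
Observations alone do not determine a disentangled representation \citep{Locatello2019}, which motivates learning from transitions \citep{Caselles2019,Quessard2020}. The closest guarantee that we know is due to \citet{DangNhu2026}, who provably recover an unknown group decomposition and a disentangled encoder. Their group is finite, and each action must belong to a single factor. Our positive results concern continuous groups and actions that almost surely move every factor. Mechanism sparsity \citep{Lachapelle2024} gives identifiability from a sparse dependency graph between actions and latent coordinates, in a framework without group representations. \citet{Pfau2020} separate factors through the holonomy of a given metric, which cannot split a flat torus.

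\citet{Koyama2024} learn a linear latent action and study which irreducible components survive a bottleneck. They decompose it afterwards by simultaneous block diagonalization \citep{Maehara2011}. That step keeps the isomorphism class fixed, so it does not choose between the two representations above.

The idea that good coordinates on a torus come from a short lattice basis is due to \citet{Scoccola2023}, who apply lattice reduction to the Dirichlet energy of circular coordinates. We show that the HAE penalty, which was modeled on structured sparsity \citep{Bach2012}, implicitly solves a problem of this kind. To our knowledge its global minimizers have not been studied before.

\section{Background}

\subsection{The Homomorphism Autoencoder}
A compact Lie group $G=G_1\times\dots\times G_n$ acts on a space $W$ of world states, observed through a continuous injection $b$. A \emph{model} consists of a continuous encoder $h$ with values in $\RR^D$, a continuous decoder $d$, and a continuous map $\rho$ from actions to $GL_D(\RR)$. On a path $(o_1,g_1,o_2,g_2,o_3)$ it predicts $\hat z_1=h(o_1)$ and $\hat z_{t+1}=\rho(g_t)\hat z_t$, with losses
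\[
\cL_{pred}=\sum_{t=2}^3|h(o_t)-\hat z_t|^2,\qquad \cL_{rec}=\sum_{t=1}^3|o_t-d(\hat z_t)|^2 .
\]

\subsection{The Sparsity Loss}
Let $P_i$ project onto the first $i$ coordinates, and let $\|\cdot\|$ be the Frobenius norm. The size of the $i$-th \emph{cut} of a matrix $A$ is the seminorm
\[
c_i(A)=\frac{\|[P_i,A]\|}{\sqrt2}=\Big(\sum_{k\le i<l}\frac{A_{kl}^2+A_{lk}^2}{2}\Big)^{1/2},
\]
so that $c_0=c_D=0$. For actions with distribution $\mu$, put
\[
S(A)=\sum_{i}c_i(A),\qquad \cS(\rho)=\EE_{g\sim\mu}\,S(\rho(g)).
\]
Up to a constant factor, $\cS$ is the expectation of the loss $\cL_{sparse}$ of \citet[Section~5.2]{Keurti2023}. Their objective is $\EE[\cL_{rec}+\gamma\cL_{pred}]+\delta\cS$ with $\gamma,\delta>0$.

\section{Approach and Setup}

\begin{assum}[Free action and exploration]\label{as:free}
$G$ acts freely on $W$ with finitely many orbits. The initial state has full support. Actions are drawn from $\mu$ independently of each other and of the initial state, and $\supp\mu$ generates $G$.
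\end{assum}

This assumption is in force throughout. Several orbits correspond to several objects. We call a model \emph{exact} if its expected prediction and reconstruction losses vanish, and \emph{sparsest} if it minimizes $\cS$ among exact models of dimension $D$.

Sparsest models describe the limit of small $\delta$. Consider a compact class of models on which the losses are continuous and which contains a sparsest model, with penalty $\cS^*$. Minimizers over this class satisfy $\EE[\cL_{rec}+\gamma\cL_{pred}]+\delta\cS\le\delta\cS^*$, so all their limit points as $\delta\to0$ are sparsest.

The following variant of observations of \citet{Keurti2023} and \citet{Koyama2024} removes the encoder and decoder from the problem. All proofs are in Appendix~\ref{app:proofs}.

\begin{prop}\label{prop:exact}
In an exact model, the restriction of $\rho$ to $V=\operatorname{span}h(b(W))$ extends from $\supp\mu$ to a continuous representation $\rho_V$ of $G$ with a free orbit. Conversely, every representation on $\RR^D$ with a free orbit belongs to an exact model.
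\end{prop}

Following \citet{Higgins2018}, an exact model is \emph{disentangled} if at most one factor $G_k$ acts non-trivially on each irreducible summand of $\rho_V$.

\section{The Sparsity Loss Selects a Cheapest Generating Set}\label{sec:abelian}

Although $S$ depends on the basis, its minimum over all bases is governed by the spectrum.

\begin{prop}\label{prop:matrix}
Every real matrix $A$ with eigenvalues $\zeta_1,\dots,\zeta_D$ satisfies
\[
S(A)\ge\tfrac12\sum_j|\im\zeta_j| .
\]
Equality holds if and only if $A$ is block-diagonal with blocks of size one and blocks $\left(\begin{smallmatrix}a&-s\\ s&a\end{smallmatrix}\right)$.
\end{prop}

Let $G$ be abelian. A real representation is then described by a list $\Lambda$ of non-trivial characters, one for each non-trivial irreducible summand. Its \emph{normal form} $\rho_\Lambda$ has a rotation block for each non-real character and a $1\times1$ block for each real one, and is padded with an identity matrix. Define the \emph{cost} of a character by
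\[
\psi(\chi)=\EE_{g\sim\mu}|\im\chi(g)| .
\]

\begin{prop}\label{prop:abelian}
Let $G$ be abelian. The list $\Lambda$ of an exact model generates the character group, and
\begin{equation}\label{eq:abelian}
\cS(\rho)\ge\sum_{\chi\in\Lambda}\psi(\chi).
\end{equation}
For every generating list that fits in dimension $D$, the normal form $\rho_\Lambda$ gives an exact model with equality. Hence the lists of sparsest models are the cheapest such lists.

If $G$ is a torus and $\mu$ has a density, equality forces $\rho$ to be block-diagonal on $\supp\mu$, with a fixed pattern consisting of the rotation blocks of $\Lambda$ and blocks of size one.
\end{prop}

Here $\rho$ need not be orthogonal, and it may behave arbitrarily outside $V$.

For $G=SO(2)^n$, characters are vectors $\lambda\in\ZZ^n$ and $\psi(\lambda)=\EE|\sin(\lambda\cdot\theta)|$. We say that the penalty \emph{recovers the factors} if the sparsest models are precisely the exact models that are block-diagonal with one block $R(\pm\theta_k)$ for each $k$ and all other blocks of size one.

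\begin{prop}\label{prop:torus}
Let $G=SO(2)^n$ with $n\ge2$, and let $D\ge2n$.
\begin{enumerate}
\item[(a)] Suppose that $\theta\bmod\pi$ has a density on $[-\frac\pi2,\frac\pi2]^n$ that is even in each $\theta_k$ and non-increasing in each $|\theta_k|$, and that no $\theta_k\bmod\pi$ is uniform. Then the penalty recovers the factors.
\item[(b)] Let $\theta$ be uniform on $[-a,a]^n$. If $0<a<\frac\pi2$, the penalty recovers the factors. If $a\in\{\frac\pi2,\pi\}$, every basis of $\ZZ^n$ gives a sparsest model. If $\frac\pi2<a<\pi$, every disentangled exact model has a strictly larger penalty than some entangled one.
\item[(c)] Let $\theta\sim\mathcal N(0,\Sigma)$ with $\Sigma$ invertible. The penalty recovers the factors if $\Sigma$ is diagonal, or if $n=2$ and $2|\Sigma_{12}|<\min(\Sigma_{11},\Sigma_{22})$. If $n=2$ and the opposite strict inequality holds, no sparsest model is disentangled.
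\end{enumerate}
\end{prop}

Part (a) includes actions drawn uniformly from a small Euclidean ball. Such actions single out no direction, and the axes are recovered because characters must be integer vectors. At the other extreme, $a=\pi$ is Haar sampling. It suffices for learning a representation, but leaves the penalty indifferent to disentanglement.

\paragraph{A discrete example.} \citet{Keurti2023} translate sprites on a periodic $32\times32$ grid, and their Appendix~C.3 mentions uniform steps in $\{-10,\dots,10\}^2$. This exceeds a quarter turn. For this distribution and $D\ge4$, \emph{every sparsest model is entangled} (Appendix~\ref{app:torus}). A disentangled solution found at this range is therefore not explained by global optimality.

\section{The Sparsity Loss Disentangles 3D Rotations}\label{sec:rot}

We now take $G=SO(3)^p\times SO(2)^q$, with $n=p+q$ factors. We identify the Lie algebra of each factor with $\RR^3$ or $\RR$ in the usual way.

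\begin{assum}[Small isotropic actions]\label{as:gauss}
Actions have the form $g=\exp(\varepsilon\xi)$ with $\xi=(\sigma_1\omega_1,\dots,\sigma_n\omega_n)$. The $\omega_k$ are independent standard Gaussians in the Lie algebras of the factors. The scales $\sigma_k$ are positive, have finite mean, and are jointly independent of the $\omega_k$.
\end{assum}

The scales may be constants with arbitrary ratios, or random and mutually dependent. We call a representation \emph{standard} if it is block-diagonal with the following blocks, in any order:
\begin{itemize}
\itemsep0em
\item two blocks $Qg_kQ^\top$ and $Q'g_kQ'^\top$, with $Q,Q'\in O(3)$, for each factor $G_k=SO(3)$;
\item one block $R(\pm\theta_k)$ for each factor $G_k=SO(2)$;
\item $D-6p-2q$ blocks equal to the number $1$.
\end{itemize}

\begin{prop}[Main result]\label{prop:main}
Fix $D\ge6p+2q$ and a distribution of $\xi$ as in Assumption~\ref{as:gauss}. There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the minimizers of $\cS$ among all representations $\rho:G\to O(D)$ with a free orbit are exactly the standard representations.
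\end{prop}

The conclusion holds at positive $\varepsilon$, with no error term. The competitors include all tensor products of the factors, in all orthonormal bases.

Proposition~\ref{prop:matrix} is not tight for $SO(3)$, because rotations about different axes have no common normal form. The proof instead views the Lie algebra representation as a weighted graph on the latent coordinates. The commutation relations force this graph to contain triangles. However the coordinates are ordered, one edge of each triangle jumps over a vertex and crosses an extra cut. Accounting for these edges gives a sharp bound for one factor. We then share each cut among the factors in a way that makes every tensor product strictly worse. Finally, leaving a block-diagonal form has a first-order cost and at most a second-order benefit, which carries the result from the Lie algebra to small $\varepsilon$.

For a single $SO(3)$, large blocks can be excluded without orthogonality or isotropy.

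\begin{prop}\label{prop:five}
Let $G=SO(3)$, and let $\mu$ be supported on rotations by at most $\pi/4$. An exact model in which $\rho_V$ has an irreducible summand of dimension at least $5$ has a strictly larger penalty than some exact model with two $3\times3$ blocks.
\end{prop}

\section{Discussion}

The HAE penalty does more than create zeros. It also charges each block for how far typical actions rotate it, and this second effect is what separates the factors. The exploration policy is therefore part of the inductive bias. On a torus, our results recommend steps below a quarter turn that are not strongly correlated.

Our analysis has limits. It concerns global minimizers of population losses under exact prediction, and says nothing about which of them gradient descent reaches. Proposition~\ref{prop:main} assumes an orthogonal representation on the whole latent space, and its $\varepsilon_0$ is not explicit. We do not know whether a non-orthogonal basis can do better for non-abelian groups. Also, the Euler angles used by \citet{Keurti2023} slightly exceed the range of Proposition~\ref{prop:five} near the corners of their sampling cube.

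In \textbf{conclusion}, a penalty that knows nothing about the group can provably recover its factors from actions that mix all of them, provided that the agent explores in small steps.

\appendix

\section{Background on representations}\label{app:background}

We use the following standard facts \citep{Brocker1985}.

An orthogonal representation of a compact group is an orthogonal sum of irreducible ones. Isomorphic orthogonal representations are conjugate by an orthogonal matrix. A representation of a compact abelian group has a free orbit if and only if it is faithful, that is, if and only if its characters generate the character group.

The real irreducible representations of $SO(3)$ are the spaces $H_\ell$ of \emph{spin} $\ell=0,1,2,\dots$ and dimension $2\ell+1$. A rotation by $\theta$ has eigenvalues $e^{im\theta}$, $|m|\le\ell$, on $H_\ell$. The generators $X_1,X_2,X_3$ satisfy $[X_1,X_2]=X_3$, its cyclic permutations, and $\sum_aX_a^\top X_a=\ell(\ell+1)I$. The space $H_1$ is $\RR^3$, the space $H_2$ consists of the traceless symmetric $3\times3$ matrices, and $H_1\otimes H_1=H_0\oplus H_1\oplus H_2$. Neither $H_1$ nor $H_2$ has a free orbit, while $H_1\oplus H_1$ does.

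The real irreducible representations of $SO(3)^p\times SO(2)^q$ are $H_{\ell_1}\otimes\dots\otimes H_{\ell_p}\otimes U_\lambda$, with \emph{weight} $\lambda\in\ZZ^q$. Here $U_0$ is the trivial line, and otherwise $U_\lambda$ is a plane on which the torus acts by $R(\lambda\cdot\theta)$.

\section{Proofs}\label{app:proofs}

\subsection{Exact Models and the Matrix Inequality}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Put $f=h\circ b$. By continuity and full support, exactness gives $d\circ f=b$ and $\rho(g)f(w)=f(gw)$ for all $w\in W$ and $g\in\supp\mu$. The elements $g$ for which $f(w)\mapsto f(gw)$ extends to a linear automorphism of $V$ form a subgroup. It contains $\supp\mu$, so it equals $G$. This defines $\rho_V$, which is continuous because $V$ has a basis of vectors $f(w)$. Since $f$ is injective, each $f(w)$ has a free orbit.

Conversely, let $v$ have a free orbit under $\rho$, and let $w_1,\dots,w_r$ represent the orbits of $W$. The map $f(gw_j)=j\rho(g)v$ is equivariant. It is injective, because an invariant norm separates the orbits of the vectors $jv$. By compactness, $h=f\circ b^{-1}$ and $d=b\circ f^{-1}$ are continuous, and they extend to the ambient spaces by Tietze's theorem.
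\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
Write $A=M+K$ with $M$ symmetric and $K$ skew-symmetric. Then $c_i(A)^2=\sum_{k\le i<l}(M_{kl}^2+K_{kl}^2)$. Keeping only the entries of $K$ that involve the index $j$ gives
\begin{equation}\label{eq:column}
c_{j-1}(A)+c_j(A)\ \ge\ |P_{j-1}Ke_j|+|(I-P_j)Ke_j|\ \ge\ |Ke_j| .
\end{equation}
Let $\|\cdot\|_*$ be the nuclear norm. Since $K=\sum_j(Ke_j)e_j^\top$, we have $\sum_j|Ke_j|\ge\|K\|_*$. The last step is a classical argument of Ky Fan \citep[Chapter~III]{Bhatia1997}. A unitary Schur basis $(z_j)$ of $A$ satisfies $z_j^*Kz_j=i\im\zeta_j$, and therefore
\[
2S(A)\ge\|K\|_*\ge\sum_j|z_j^*Kz_j|=\sum_j|\im\zeta_j| .
\]

Suppose that equality holds. The first inequality in \eqref{eq:column} is then an equality for all $j$. So $M$ is diagonal, and a non-zero entry $K_{kl}$ with $k\le i<l$ must have both $k=i$ and $l=i+1$. Thus $K$ is tridiagonal. Equality in the second gives $K_{j-1,j}K_{j,j+1}=0$. Hence $A$ is block-diagonal, with blocks of size one and blocks $\left(\begin{smallmatrix}a&-s\\ s&a'\end{smallmatrix}\right)$ with $s\ne0$. Such a block contributes $|s|$ to $S(A)$ and $\max(0,s^2-(a-a')^2/4)^{1/2}$ to the lower bound. This forces $a=a'$, and also proves the converse.
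\end{proof}

\subsection{Abelian Groups}\label{app:torus}

\begin{proof}[Proof of Proposition~\ref{prop:abelian}]
The list generates by Proposition~\ref{prop:exact}. For $g\in\supp\mu$, the eigenvalues of $\rho(g)$ include those of $\rho_V(g)$ with multiplicity, so Proposition~\ref{prop:matrix} gives \eqref{eq:abelian}. The normal form of a generating list has a free orbit and attains equality.

Now assume equality on a torus, where $\mu$ has a density. For $\mu$-almost every $\theta$, three things hold: $\rho(\theta)$ has the block form of Proposition~\ref{prop:matrix}; its non-real eigenvalues are those of $\rho_V(\theta)$, with the same multiplicities; and the numbers $e^{i\lambda\cdot\theta}$, for distinct $\lambda\in\pm\Lambda$, are distinct and non-real.

For such $\theta$, the real invariant subspace belonging to $e^{\pm i\lambda\cdot\theta}$ is the isotypic component $V_\lambda$ of $\rho_V$. So $V_\lambda$, which does not depend on $\theta$, is spanned by the coordinates of some $2\times2$ blocks. All coordinates outside the spaces $V_\lambda$ are blocks of size one. On $V_\lambda$ we have $\rho(\theta)=\cos(\lambda\cdot\theta)I+\sin(\lambda\cdot\theta)J_\lambda$ for a fixed matrix $J_\lambda$. One such $\theta$ shows that $J_\lambda$ consists of blocks $R(\pm\frac\pi2)$. This proves the claim almost everywhere, and continuity extends it to $\supp\mu$.
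\end{proof}

\begin{lemma}\label{lem:match}
Let $\psi:\ZZ^n\setminus\{0\}\to(0,\infty)$ be even, and suppose that
\begin{equation}\label{eq:dom}
\psi(\lambda)>\psi(e_k)\quad\text{whenever }\lambda_k\ne0\text{ and }\lambda\ne\pm e_k .
\end{equation}
Then the cheapest generating lists are $(\pm e_1,\dots,\pm e_n)$, up to order.
\end{lemma}

\begin{proof}
A generating list contains $n$ linearly independent vectors. Some term in the expansion of their determinant is non-zero, so they can be numbered $\lambda^{(1)},\dots,\lambda^{(n)}$ with $\lambda^{(k)}_k\neq0$. The total cost is thus at least $\sum_k\psi(e_k)$. Equality requires that $\lambda^{(k)}=\pm e_k$ and that the list has no further element.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:torus}]
By Proposition~\ref{prop:abelian} and Lemma~\ref{lem:match}, the penalty recovers the factors whenever \eqref{eq:dom} holds.

(a) Work modulo $\pi$, which does not change $|\sin(\lambda\cdot\theta)|$. Fix $\lambda\ne\pm e_k$ with $\lambda_k\ne0$, condition on the other coordinates, and put $t=\sum_{j\ne k}\lambda_j\theta_j$. Slicing the conditional density into level sets (Khinchine's representation) shows that $\theta_k$ is a mixture of uniform variables $U$ on intervals $[-a,a]$ with $0<a\le\frac\pi2$. Since $\theta_k$ is not uniform, $a<\frac\pi2$ has positive probability.

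The map $x\mapsto\lambda_kx+t$ preserves Lebesgue measure on $\RR/\pi\ZZ$, so $\lambda_kU+t$ has density at most $1/(2a)$. As $|\sin x|$ is strictly increasing in $|x|\le\frac\pi2$, the law of $U$ is the unique minimizer of the mean of $|\sin|$ among such densities. Hence
\[
\EE|\sin(\lambda_kU+t)|\ge\EE|\sin U| .
\]
For $a<\frac\pi2$, comparing supports shows that equality requires $|\lambda_k|=1$ and $t=0$. But if $|\lambda_k|=1$, some other $\lambda_j$ is non-zero, and $t\ne0$ almost surely. Averaging proves \eqref{eq:dom}.

(b) The case $a<\frac\pi2$ follows from (a). If $a\in\{\frac\pi2,\pi\}$, then $\theta\bmod\pi$ is uniform and every non-zero character costs $2/\pi$. The cheapest generating lists are then the bases.

Let $\frac\pi2<a<\pi$. We use the Fourier series
\begin{equation}\label{eq:fourier}
|\sin x|=\frac2\pi-\frac4\pi\sum_{m\ge1}\frac{\cos 2mx}{4m^2-1}.
\end{equation}
Since $\EE\cos 2m(\theta_1+\theta_2)=(\EE\cos2m\theta_1)^2\ge0$, we get $\psi(e_1+e_2)\le2/\pi$.

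The list of a disentangled exact model consists of multiples of the $e_k$. It contains either $\pm e_2$ or at least two non-zero multiples of $e_2$. In the first case, $\psi(e_2)=(1-\cos a)/a>2/\pi$, because $1-\cos a$ is strictly concave on $[\frac\pi2,\pi]$ and equals $2a/\pi$ at both ends. In the second case, integrating over $|\theta_2|\le\frac\pi2$ alone shows that each multiple costs at least $1/a>1/\pi$. Replacing all multiples of $e_2$ by the single character $e_1+e_2$ therefore lowers the cost. The new list generates and needs no additional dimension.

(c) Here $\EE\cos(2m\lambda\cdot\theta)=\exp(-2m^2\lambda^\top\Sigma\lambda)$. By \eqref{eq:fourier}, $\psi(\lambda)$ is a strictly increasing function of $\lambda^\top\Sigma\lambda$. This gives \eqref{eq:dom} for diagonal $\Sigma$. Let $n=2$ and, without loss of generality, $\Sigma_{11}\le\Sigma_{22}$. If $2|\Sigma_{12}|<\Sigma_{11}$ and $\lambda=(x,y)$ with $xy\ne0$, then
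\[
\lambda^\top\Sigma\lambda>\Sigma_{11}(x^2-|xy|+y^2)+(\Sigma_{22}-\Sigma_{11})y^2\ge\Sigma_{22}.
\]
The case $xy=0$ is immediate, so \eqref{eq:dom} holds. If $2|\Sigma_{12}|>\Sigma_{11}$, one of the lists $(e_1,e_2\pm e_1)$ is cheaper than $(e_1,e_2)$, which is the cheapest disentangled list.
\end{proof}

\paragraph{The discrete example.} Sparsest models exist by Proposition~\ref{prop:abelian}, since the group is finite. Modulo $16$, the steps $-10,\dots,10$ cover every residue once and the residues $6,\dots,10$ a second time. Put $T=\sum_{j=0}^{15}\sin\frac{\pi j}{16}=\cot\frac\pi{32}$. For odd $l$,
\[
\psi(0,l)=\tfrac1{21}\big(T+1+2|\cos\tfrac{\pi l}{16}|+2|\cos\tfrac{\pi l}{8}|\big)>0.620,
\]
as one checks for $l=1,3,5,7$, the minimum being at $l=5$. On the other hand,
\[
\psi(1,1)=\tfrac1{441}\Big(26\,T+2\sum_{j=1}^4(5-j)\sin\tfrac{\pi j}{16}\Big)<0.616 .
\]
A disentangled generating list contains $(k,0)$ and $(0,l)$ for some odd $k$ and $l$. Replacing $(0,l)$ by $(1,1)$ gives a cheaper generating list.

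\subsection{A Sharp Bound for One Rotation Factor}

Let $\kappa=\sqrt{\pi/2}$ and $\kappa'=\sqrt{2/\pi}$ be the mean lengths of standard Gaussian vectors in dimensions two and one.

\begin{lemma}\label{lem:gauss}
Let $Z$ be a centered Gaussian vector with covariance $\Sigma$.
\begin{enumerate}
\item[(a)] Let $Z=\sum_kZ_k$, where the $Z_k$ are centered Gaussians that are either independent or valued in mutually orthogonal subspaces. Then $(\EE|Z|)^2\ge\sum_k(\EE|Z_k|)^2$.
\item[(b)] We have $(\EE|Z|)^2\ge\frac2\pi\tr\Sigma$. If $\tr(\Sigma^2)\le\frac12(\tr\Sigma)^2$, then $(\EE|Z|)^2\ge\frac\pi4\tr\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the orthogonal case, apply Jensen's inequality to the Euclidean norm of the vector $(|Z_k|)_k$. In the independent case, let $\Sigma_k$ be the covariance of $Z_k$ and let $z$ be standard Gaussian. Then $|Z|^2$ has the law of $z^\top\Sigma z=\sum_kz^\top\Sigma_kz$, and the $k$-th term has the law of $|Z_k|^2$. The same inequality applies.

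(b) The first bound is (a) in an eigenbasis of $\Sigma$. For the second, scale so that $\tr\Sigma=2$. The second elementary symmetric function of the eigenvalues is $\frac12(4-\tr(\Sigma^2))\ge1$. For $s\ge0$ it follows that
\[
\EE e^{-s|Z|^2}=\det(I+2s\Sigma)^{-1/2}\le(1+2s)^{-1},
\]
and the right side is the value for a standard planar Gaussian. The identity $\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sx})s^{-3/2}ds$ now gives $\EE|Z|\ge\kappa$.
\end{proof}

In the next two lemmas, $X_1,X_2,X_3$ generate an orthogonal representation of $SO(3)$, and $X=\sum_a\omega_aX_a$ with $\omega$ standard Gaussian in $\RR^3$. Put $a_0=0$, $a_1=1$ and $a_\ell=\sqrt3$ for $\ell\ge2$. Note that $a_\ell^2=\ell(\ell+1)/2$ for $\ell\le2$.

\begin{lemma}\label{lem:spin}
If $v_\ell$ is the spin-$\ell$ component of a vector $v$, then $(\EE|Xv|)^2\ge\kappa^2\sum_\ell a_\ell^2|v_\ell|^2$.
\end{lemma}

\begin{proof}
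By Lemma~\ref{lem:gauss}(a), we may assume that $v$ is a unit vector of $H_\ell$. The covariance $\Sigma$ of $Xv$ has trace $\ell(\ell+1)$. The case $\ell=0$ is trivial. For $\ell=1$, $\EE|\omega\times v|=\kappa$. For $\ell\ge3$, Lemma~\ref{lem:gauss}(b) gives $(\EE|Xv|)^2\ge24/\pi>3\kappa^2$.

For $\ell=2$, rotation invariance lets us take $v=\operatorname{diag}(t_1,t_2,t_3)$. The vectors $X_av$ are then orthogonal, with squared lengths $2(t_2-t_3)^2$, $2(t_3-t_1)^2$ and $2(t_1-t_2)^2$. Three numbers with sum zero satisfy $x^4+y^4+z^4=\frac12(x^2+y^2+z^2)^2$. Hence $\tr(\Sigma^2)=\frac12(\tr\Sigma)^2$, and $(\EE|Xv|)^2\ge6\pi/4=3\kappa^2$.
\end{proof}

Let the representation act on $\RR^D$. Let $\Pi$ project onto its spin-$1$ isotypic component, of multiplicity $m$, and put $Y_a=X_a\Pi$. Attach to each pair of coordinates the vector $y_{kl}=((Y_1)_{kl},(Y_2)_{kl},(Y_3)_{kl})=-y_{lk}$. The edges that arrive at $j$, leave $j$ and jump over $j$ have total sizes $u_j,v_j,s_j\ge0$, defined by
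\[
u_j^2=\sum_{k<j}|y_{kj}|^2,\qquad v_j^2=\sum_{l>j}|y_{jl}|^2,\qquad s_j^2=\sum_{k<j<l}|y_{kl}|^2 .
\]

\begin{lemma}\label{lem:triangle}
With $C_i=\EE\,c_i(X)$, we have
\[
\sum_{j=1}^D|\Pi e_j|\,(C_{j-1}+C_j)\ \ge\ 4m\kappa .
\]
If equality holds, then $\sum_ju_jv_js_j=m$, and every $j$ with $\Pi e_j\ne0$ satisfies either $s_j=u_jv_j=0$ or $u_j=v_j=s_j=|\Pi e_j|=1$.
\end{lemma}

\begin{proof}
\emph{Removing the other spins.} Fix $P=P_i$ and put $\Pi'=I-\Pi$. We apply Lemma~\ref{lem:spin} to $P$ in the conjugation representation on matrices. The four pieces $\Pi P\Pi$, $\Pi P\Pi'$, $\Pi'P\Pi$ and $\Pi'P\Pi'$ lie in mutually orthogonal invariant subspaces. Each piece $M$ satisfies
\[
\sum_\ell a_\ell^2\|M_\ell\|^2\ge\tfrac12\sum_a\|[Y_a,M]\|^2 .
\]
Indeed, the first piece contains only spins $\ell\le2$ and has $[Y_a,M]=[X_a,M]$, so equality holds. The two mixed pieces have no spin-$0$ part, by Schur's lemma. For them the left side is at least $\|M\|^2$, and the right side equals $\|M\|^2$ because $\sum_aY_a^\top Y_a=2\Pi$. For the last piece the right side is zero.

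Summing over the pieces gives $C_i^2\ge\frac{\kappa^2}2\sum_ac_i(Y_a)^2$. In other words,
\begin{equation}\label{eq:cuts}
C_{j-1}\ge\frac\kappa{\sqrt2}\sqrt{u_j^2+s_j^2},\qquad C_j\ge\frac\kappa{\sqrt2}\sqrt{v_j^2+s_j^2}.
\end{equation}

\emph{Counting triangles.} Let $\epsilon_{abc}$ be the Levi-Civita symbol. The commutation relations give
\[
\sum_{k,j,l}\det(y_{kj},y_{jl},y_{lk})=\sum_{a,b,c}\epsilon_{abc}\tr(Y_aY_bY_c)=\sum_c\tr(Y_c^2)=-6m .
\]
The determinant vanishes if two indices coincide. Since $y_{kl}=-y_{lk}$, it is invariant under all permutations of $(k,j,l)$. The inequalities of Hadamard and Cauchy--Schwarz therefore yield
\begin{equation}\label{eq:triangles}
m\le\sum_{k<j<l}|y_{kj}|\,|y_{jl}|\,|y_{kl}|\le\sum_ju_jv_js_j .
\end{equation}

\emph{The cost at one coordinate.} Drop the index $j$ from $u,v,s$. We have $u^2+v^2=2|\Pi e_j|^2\le2$. Thus $uv\le1$ and $u+v\ge2\sqrt{uv}\ge2uv$. By \eqref{eq:cuts} and Cauchy--Schwarz,
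\begin{align*}
|\Pi e_j|(C_{j-1}+C_j)&\ge\frac\kappa2\sqrt{u^2+v^2}\,\Big(\sqrt{u^2+s^2}+\sqrt{v^2+s^2}\Big)\\
&\ge\frac\kappa2\big((u^2+vs)+(v^2+us)\big)\ \ge\ \kappa\big(|\Pi e_j|^2+uvs\big).
\end{align*}
Summing over $j$, with $\tr\Pi=3m$ and \eqref{eq:triangles}, proves the bound.

Equality forces equality in \eqref{eq:triangles}. When $\Pi e_j\ne0$, it also forces $us=uv=vs$ and $s(u+v)=2uvs$. If $s=0$, this gives $uv=0$. If $s>0$, it gives $u+v=2uv>0$, hence $u=v=1$, and then $s=1$.
\end{proof}

\subsection{Proof of the Main Result}

Let $\dot\rho$ be the Lie algebra representation of $\rho$, and define
\[
F_\varepsilon(\rho)=\varepsilon^{-1}\EE\,S(\rho(\exp\varepsilon\xi)),\qquad F_0(\rho)=\EE\,S(\dot\rho(\xi)).
\]
We call the factors $SO(3)$ \emph{rotation factors} and the factors $SO(2)$ \emph{circle factors}. Standard representations have a free orbit. By isotropy they all have the same value $F^*_\varepsilon$ of $F_\varepsilon$, and
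\[
F_0^*=4\kappa\sum_{k\text{ rotation}}\EE\sigma_k+\kappa'\sum_{k\text{ circle}}\EE\sigma_k .
\]

\begin{lemma}\label{lem:zero}
Every representation $\rho:G\to O(D)$ with a free orbit satisfies $F_0(\rho)\ge F_0^*$, with equality only if $\rho$ is standard.
\end{lemma}

\begin{proof}
By conditioning, we may assume that the scales are constants. Choose an orthogonal decomposition $\RR^D=\bigoplus_\alpha V_\alpha$ into irreducible summands. Let $\Pi_\alpha$ be the projection onto $V_\alpha$, let $D_\alpha$ be its dimension, and let $n_\alpha$ be the number of rotation factors that act on it. Here and below, ``acts'' means ``acts non-trivially''. We have $D_\alpha\ge3^{n_\alpha}$, and $D_\alpha\ge2\cdot3^{n_\alpha}$ if a circle factor acts on $V_\alpha$.

\emph{Step 1: a summand for each circle.} Call a rotation factor \emph{tight} if its representation is $H_1\oplus H_1$ plus trivial summands. Call the $V_\alpha$ on which it acts tight as well. They span a six-dimensional space, which is either one summand $H_1\otimes U_\lambda$ or two summands $H_1$. No other rotation factor acts on this space.

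We claim that the weights of the non-tight summands span $(\ZZ/2\ZZ)^q$. Otherwise some non-zero $t\in\{0,\pi\}^q$ fixes all non-tight summands pointwise. On the space of a tight factor, $t$ is a scalar $\pm1$. The component of any given vector in this space is a pair of vectors of $\RR^3$, and a half-turn about a common perpendicular negates both. Composing $t$ with such a half-turn wherever the sign is $-1$ gives a non-trivial element that fixes the given vector. This contradicts the existence of a free orbit.

Expanding a non-zero $q\times q$ minor, we obtain distinct non-tight summands $\alpha(k)$, one for each circle factor $k$, such that $k$ acts on $V_{\alpha(k)}$.

\emph{Step 2: sharing the cuts.} Put $\eta_\alpha=\min(1,3/D_\alpha)$ if $\alpha$ is one of the $\alpha(k)$, and $\eta_\alpha=0$ otherwise. Define
\[
\beta_{k\alpha}=\begin{cases}
\eta_\alpha&\text{if $k$ is a circle factor and }\alpha=\alpha(k),\\
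\sqrt{(1-\eta_\alpha^2)/n_\alpha}&\text{if $k$ is a rotation factor that acts on }V_\alpha,\\
0&\text{otherwise.}
\end{cases}
\]
Then $\sum_k\beta_{k\alpha}^2\le1$. Consequently the numbers $x_{jk}=(\sum_\alpha\beta_{k\alpha}^2|\Pi_\alpha e_j|^2)^{1/2}$ satisfy $\sum_kx_{jk}^2\le1$.

Write $\bar C_i=\EE\,c_i(\dot\rho(\xi))$ and $C_{ik}=\EE\,c_i(\dot\rho(\omega_k))$. Apply Lemma~\ref{lem:gauss}(a) to the independent matrices $\sigma_k[P_i,\dot\rho(\omega_k)]$, and then Cauchy--Schwarz. For $i\in\{j-1,j\}$ this gives
\begin{equation}\label{eq:share}
\bar C_i\ge\Big(\sum_k\sigma_k^2C_{ik}^2\Big)^{1/2}\ge\sum_k\sigma_kx_{jk}C_{ik}.
\end{equation}
Therefore
\[
2F_0(\rho)=\sum_j(\bar C_{j-1}+\bar C_j)\ge\sum_k\sigma_kT_k,\qquad\text{where}\quad T_k=\sum_jx_{jk}(C_{j-1,k}+C_{jk}).
\]
It suffices to show that $T_k\ge2\kappa'$ for circle factors and $T_k\ge8\kappa$ for rotation factors.

\emph{Step 3: the share of each factor.} For any $\alpha$, inequality \eqref{eq:column} and the bound $x_{jk}\ge\beta_{k\alpha}|\Pi_\alpha e_j|$ give
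\begin{equation}\label{eq:crude}
T_k\ge\beta_{k\alpha}\sum_j|\Pi_\alpha e_j|\;\EE|\dot\rho(\omega_k)\Pi_\alpha e_j| .
\end{equation}
For a circle factor take $\alpha=\alpha(k)$. Its frequency on $V_\alpha$ is a non-zero integer, so $T_k\ge\kappa'\eta_\alpha D_\alpha\ge2\kappa'$.

Now let $k$ be a rotation factor. If it acts on $V_\alpha$ with spin $\ell$, then \eqref{eq:crude} and Lemma~\ref{lem:spin} give $T_k\ge\kappa a_\ell\beta_{k\alpha}D_\alpha$. We have $\eta_\alpha\le\frac12$ if $n_\alpha=1$, and $\eta_\alpha\le\frac16$ if $n_\alpha\ge2$. In particular, $\beta_{k\alpha}\ge\sqrt{35/72}>\frac23$ if $n_\alpha\le2$. There are three cases.
\begin{enumerate}
\item The factor acts on a summand with $n_\alpha\ge3$. Then $T_k\ge\kappa\,3^{n_\alpha}\sqrt{35/(36n_\alpha)}>8\kappa$.
\item It acts with spin $\ell\ge2$ on a summand with $n_\alpha\le2$. If no other factor acts on this summand, then $\beta_{k\alpha}=1$ and $D_\alpha\ge5$. Otherwise $D_\alpha\ge10$. Either way $\beta_{k\alpha}D_\alpha\ge5$, so $T_k\ge5\sqrt3\,\kappa>8\kappa$.
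\item Neither case applies. Its representation then consists of $m$ copies of $H_1$ and trivial summands, and the free orbit forces $m\ge2$. Let $\Pi$ project onto these copies. If $m\ge3$, then $x_{jk}\ge\sqrt{35/72}\,|\Pi e_j|$, and Lemma~\ref{lem:triangle} gives $T_k>\frac23\cdot12\kappa=8\kappa$. If $m=2$, the factor is tight. By Step~1 its summands have $\beta_{k\alpha}=1$, so $x_{jk}=|\Pi e_j|$, and Lemma~\ref{lem:triangle} gives $T_k\ge8\kappa$.
\end{enumerate}
This proves that $F_0(\rho)\ge F_0^*$.

\emph{Step 4: equality.} Suppose that $F_0(\rho)=F_0^*$. Then every rotation factor is tight and attains equality in Lemma~\ref{lem:triangle}. Moreover \eqref{eq:share} is an equality throughout, so
\begin{equation}\label{eq:constant}
x_{ik}=x_{i+1,k}=\sigma_kC_{ik}/\bar C_i\quad\text{for all $k$, whenever }\bar C_i>0 .
\end{equation}
Split the coordinates into blocks at the cuts with $\bar C_i=0$. Since $G$ is connected, $\rho$ is block-diagonal with these blocks. Both sides of Lemma~\ref{lem:triangle} are additive over blocks, so equality holds in each block.

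Take a block on which a rotation factor $k$ acts, with multiplicity $m'\ge1$. Since $\sum_j u_jv_js_j=m'>0$ on the block, one of its coordinates has $x_{jk}=|\Pi e_j|=1$. By \eqref{eq:constant}, all its coordinates have $x_{jk}=1$, so its size is $3m'$. For every other factor $k'$ we get $x_{jk'}=0$, and hence $C_{ik'}=0$ at all cuts of the block. The generators of $k'$ are thus diagonal and skew-symmetric on the block, so they vanish there.

An interior coordinate of the block cannot have $s_j=u_jv_j=0$, since one of its two adjacent cuts would then vanish. Each of the $3m'-2$ interior coordinates therefore contributes $1$ to $\sum_ju_jv_js_j=m'$. This gives $m'=1$. Hence each rotation factor has exactly two $3\times3$ blocks, on which no other factor acts.

The remaining coordinates carry a faithful representation of $SO(2)^q$, of cost $\kappa'\sum_{k\text{ circle}}\sigma_k$. Apply Proposition~\ref{prop:matrix} to $\dot\rho(\xi)$ on these coordinates. The cost is at least the sum, over the list of weights, of $\psi_0(\lambda)=\kappa'(\sum_k\sigma_k^2\lambda_k^2)^{1/2}$. This function satisfies \eqref{eq:dom}, so the list is $(\pm e_1,\dots,\pm e_q)$ by Lemma~\ref{lem:match}. Equality in Proposition~\ref{prop:matrix} must then hold almost surely. Choose one such $\xi$ whose circle components have distinct non-zero absolute values. Each of the $q$ irreducible planes is then spanned by a $2\times2$ block, and the other coordinates are fixed. So $\rho$ is standard.
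\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Suppose that the claim fails. Then there are $\varepsilon_r\to0$ and non-standard orthogonal representations $\rho_r$, each with a free orbit, such that $F_{\varepsilon_r}(\rho_r)\le F^*_{\varepsilon_r}$.

\emph{A limit representation.} For a fixed orthogonal $\rho$, dominated convergence gives
\begin{equation}\label{eq:taylor}
\varepsilon^{-1}\EE\,\|\rho(\exp\varepsilon\xi)-I-\varepsilon\dot\rho(\xi)\|\to0 .
\end{equation}
Since $S$ is a seminorm that vanishes at $I$, it follows that $F_\varepsilon\to F_0$ uniformly over the orthogonal conjugates of $\rho$. In particular $F_\varepsilon^*\to F_0^*$.

Suppose that $\rho_r$ has a summand of weight $\lambda\ne0$. Every rotation has the eigenvalue $1$ on every $H_\ell$. So $\rho_r(g)$ has the eigenvalues $e^{\pm i\lambda\cdot\theta}$, where $\theta$ is the torus part of $g$. Proposition~\ref{prop:matrix} gives
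\[
\varepsilon_rF^*_{\varepsilon_r}\ge\EE|\sin(\lambda\cdot\theta)|\ge c\min(1,\varepsilon_r|\lambda|),
\]
with $c>0$ independent of $r$ and $\lambda$. For the last inequality, restrict to an event of positive probability on which all scales exceed a positive constant, and use that $\lambda\cdot\theta$ is conditionally a centered Gaussian.

The left side is $O(\varepsilon_r)$, so the weights are bounded for large $r$. The spins are bounded by $D$. Only finitely many isomorphism classes therefore occur. By compactness of $O(D)$, along a subsequence we have $\rho_r=Q_r\rho\,Q_r^\top$ for a fixed $\rho$ and orthogonal matrices $Q_r\to I$. Then $F_0(\rho)\le F_0^*$, and $\rho$ is standard by Lemma~\ref{lem:zero}.

\emph{Leaving the block form has a first-order cost.} Among skew-symmetric matrices, let $\mathfrak b$ consist of those with the block pattern of $\rho$, let $\mathfrak z$ consist of those commuting with $\rho$, and let $\mathfrak n=(\mathfrak b+\mathfrak z)^\perp$. The map $(B,N,Z)\mapsto e^Be^Ne^Z$ from $\mathfrak b\times\mathfrak n\times\mathfrak z$ to $O(D)$ is a submersion at the origin. For large $r$ we can thus write $Q_r=e^Be^Ne^Z$, where $B,N,Z$ depend on $r$ and tend to zero.

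The representation $\rho'=e^B\rho\,e^{-B}$ is standard, and $N'=e^BNe^{-B}$ vanishes on the diagonal blocks. We have
\[
\rho_r(g)=e^{N'}\rho'(g)e^{-N'}=\rho'(g)+[N',\rho'(g)]+O\big(\|N\|^2\,\|\rho(g)-I\|\big).
\]
The commutator also vanishes on the diagonal blocks, so adding it to $\rho'(g)$ decreases no cut inside a block. Each of its entries crosses a cut between blocks, where $\rho'(g)$ contributes nothing. Those cuts therefore sum to at least $\|[N',\rho'(g)]\|/\sqrt2=\|[N,\rho(g)]\|/\sqrt2$. Taking expectations and using \eqref{eq:taylor},
\[
F_{\varepsilon_r}(\rho_r)\ge F^*_{\varepsilon_r}+\tfrac1{\sqrt2}\,\EE\|[N,\dot\rho(\xi)]\|-o(\|N\|).
\]
The function $N\mapsto\EE\|[N,\dot\rho(\xi)]\|$ is a norm on $\mathfrak n$, because $\mathfrak n\cap\mathfrak z=0$. Since $F_{\varepsilon_r}(\rho_r)\le F^*_{\varepsilon_r}$, we must have $N=0$ for large $r$. Then $\rho_r=\rho'$ is standard, a contradiction.
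\end{proof}

\subsection{Large Blocks for $SO(3)$}

\begin{proof}[Proof of Proposition~\ref{prop:five}]
Since $H_2$ has no free orbit, $\rho_V$ contains either some $H_\ell$ with $\ell\ge3$, or $H_2$ together with another non-trivial summand. In particular $D\ge7$. Let $\theta\le\pi/4$ be the angle of $g$. As $\sin3\theta\ge\sin\theta$, Proposition~\ref{prop:matrix} gives in both cases
\[
S(\rho(g))\ge2\sin\theta+\sin2\theta=8\sin\tfrac\theta2\cos^3\tfrac\theta2\ge8\cos^3\tfrac\pi8\,\sin\tfrac\theta2 .
\]

For $A\in O(3)$ we have
\[
S(A)=\sqrt{1-A_{11}^2}+\sqrt{1-A_{33}^2}\le|Ae_1-e_1|+|Ae_3-e_3| .
\]
The mean of $|gv-v|$ over unit vectors $v$ is $\frac\pi2\sin\frac\theta2$. Averaging over $Q\in O(3)$ shows that some representation $g\mapsto QgQ^\top\oplus QgQ^\top\oplus I_{D-6}$ has penalty at most $2\pi\,\EE\sin\frac\theta2$. It has a free orbit, so it belongs to an exact model. Finally, $\EE\sin\frac\theta2>0$ and $8\cos^3\frac\pi8>6.3>2\pi$.
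\end{proof}

\end{document}
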